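# Degree Constrained Graph Orientation with Convex Penalty in $O(m+n^2)$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be an undirected multigraph with $n$ vertices and $m$ edges, in which each vertex has an interval of desired outdegrees. The task is to direct the edges so that the total penalty for missing the intervals is smallest. For convex penalties, Asahiro, Jansson, Miyano and Ono gave an $O(m^{1.5}\min\{\log(nC),\Delta^{0.5}\})$ time algorithm, and recent flow algorithms come within a polylogarithmic factor of linear time. We remove that factor on dense graphs. On a word RAM with polynomially bounded degree bounds, we prove two statements. (i) A Las Vegas algorithm solves the problem exactly, for every convex penalty, in $O(m+n^2)$ expected time. This is linear, and hence optimal, when $m=\Omega(n^2)$. (ii) The orientation it returns is optimal for all symmetric, convex, non-decreasing functions of the violations at once.

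## 1. Introduction

### 1.1 Problem and summary of results

Let $G=(V,E)$ be an undirected graph with $n$ vertices and $m$ edges, where parallel edges are permitted. We write $d(v)$ for the number of edges at $v$, and $d^+_\Lambda(v)$ for the outdegree of $v$ under an orientation $\Lambda$. Put $x^+=\max\{x,0\}$. Given integers $0\le a_v\le b_v$, the *violation* at $v$ is
$$c_v(\Lambda)=(d^+_\Lambda(v)-b_v)^+ +(a_v-d^+_\Lambda(v))^+ .$$
Minimum Penalty Degree Constrained Orientation (MPDCO) [3] asks for an orientation minimizing $p(c(\Lambda))$, where $p$ is non-decreasing. A *convex penalty* has the form $p(c)=\sum_v g(c_v)$, with $g$ convex, non-negative and $g(0)=0$.

For instance, join two vertices by six edges and give both the interval $[1,2]$. The outdegrees $(4,2)$ and $(3,3)$ have violations $(2,0)$ and $(1,1)$. They tie for $g(x)=x$, and the second is better for $g(x)=x^2$.

Asahiro, Jansson, Miyano and Ono [3, Theorem 1] solve the convex case in $O(m^{1.5}\min\{\log(nC),\Delta^{0.5}\})$ time, where $\Delta$ is the maximum degree and $C$ the largest penalty. We use a RAM with $\Theta(\log(n+m))$-bit words and unit-cost random words, and assume $b_v\le(n+m)^{O(1)}$. Our results are as follows.

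(1) MPDCO with any convex penalty can be solved exactly in $O(m+n^2)$ expected time. Writing an orientation takes $\Omega(m)$ time, so this is optimal for $m=\Omega(n^2)$.

(2) The algorithm never evaluates the penalty. Its output is optimal for every symmetric, convex, non-decreasing $p$, separable or not.

The gain over recent flow algorithms is confined to dense graphs. They remain faster when $n^2/m$ exceeds their polylogarithmic overhead. Our bound is asymptotic, and we make no claim of practicality.

Section 2 reduces the problem to a short sequence of maximum flows. Section 3 gives a data structure for finding arcs, and Section 4 uses it to speed up a push–relabel procedure. Section 5 computes the maximum flows, and Section 6 concludes.

### 1.2 Related work

The reduction of [3] gives a minimum cost flow problem with $O(m)$ arcs. For polynomially bounded integer penalties, it can now be solved in $m^{1+o(1)}$ time by Chen et al. [8], and in $m\log^{O(1)}m$ expected time by Wice [21]. Working on the vertex set of $G$ itself, the algorithm of van den Brand et al. [7] gives $(m+n^{1.5})\log^{O(1)}(n+m)$. These are the best earlier bounds that we know. The problem is edge-capacitated and may move $\Theta(n^2)$ units of flow. Its usual assignment formulation has a node for every edge.

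Splitting an instance at thresholds goes back to Fujishige [11]. Orientations that are optimal for many convex objectives at once are studied by Frank and Murota [10], so the new part of (2) is the running time.

Sections 4 and 5 follow the weighted push–relabel method of Bernstein, Blikstad, Saranurak and Tu [5]. We use its version with star shortcuts, due to Bernstein, Blikstad, Li, Saranurak and Tu [4], which builds on [16] and takes $O(n^2\log^{19}n\log U)$ time for capacities up to $U$. Giving length zero to arcs of large capacity is an idea of Goldberg and Rao [12].

Section 3 builds on Larsen and Williams [15]. They remember the submatrices already read, and locate unread entries by the polynomial method of [1]. We reduce the cost to a constant per unread entry and support the updates that push–relabel needs. We then arrange that all remaining flow work takes $o(n^2)$ time.

## 2. $O(m+n^2)$ time algorithm for convex penalty

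**[Theorem 1]** In the model of Section 1.1, a Las Vegas algorithm finds, in $O(m+n^2)$ expected time, an orientation of the multigraph $G$ that is optimal for every convex penalty. It is also optimal for every symmetric, convex, non-decreasing $p:\mathbb R_+^n\to\mathbb R$.

### 2.1 Notation and tools

By adding isolated vertices, assume that $n$ is a large power of two. Logarithms have base 2, and $\tilde O$ hides powers of $\log n$. For a vector $x$, put $x(S)=\sum_{v\in S}x_v$. Set
$$Q=4^{\lceil(\log\log n)^2\rceil},\qquad K=Q^2,\qquad T=Q^9 .$$
These numbers are $n^{o(1)}$ but exceed every fixed power of $\log n$.

"W.h.p." means with failure probability $n^{-c}$, for a constant $c$ of our choice. The lemmas below hold w.h.p., and their time bounds are expectations. A final check will remove the possibility of error.

A flow instance on a vertex set $X$ has integer supplies $s^+$ and demands $s^-$, which a flow may use partially. Its maximum value is the minimum, over $S\subseteq X$, of $s^+(X\setminus S)+s^-(S)$ plus the capacity leaving $S$. We use four published results.

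- **(F1)** A minimum cost flow on $N$ vertices and $M$ arcs, with integer data at most $W$, can be found with high probability in $(M+N^{1.5})\log^{O(1)}(NW)$ time [7]. Repeating and checking makes this w.h.p. in $n$. With unit costs we get an acyclic integral flow of maximum or prescribed value. For value $F$, the endpoints of a decomposition into unit paths take $\tilde O(M+N+F)$ further time [20].
- **(F2)** Over a finite field, an $N\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix can be multiplied in $N^2\log^{O(1)}N$ operations [9, 22].
- **(F3)** For even $t$, there is a randomized strategy that plays $O(\log^2t)$ rounds. In each it bisects $t$ tokens in $t\log^{O(1)}t$ time and receives an arbitrary perfect matching between the halves. With constant probability, every set $A$ of at most $t/2$ tokens is then left by at least $|A|/2$ matching edges [14].
- **(F4)** Let a digraph on $t$ vertices have all in- and outdegrees $\rho$, and let at least $|A|/4$ arcs leave every set $A$ with $|A|\le t/2$. From any start, the lazy random walk is within total variation distance $1/10$ of uniform after $O(\rho^2\log t)$ steps [19].

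We also need a standard observation (cf. [13]). Order the vertices of an acyclic integral flow of value $F$ topologically. At most $F$ units cross each gap. So the ordered pairs at distance more than $\sqrt F$ carry at most $n\sqrt F$ units in total, and there are at most $n\sqrt F$ other forward pairs. In particular, the flow uses at most $2n\sqrt F$ pairs.

### 2.2 Reduction to maximum flows

A *chain* is a sequence of integer vectors $b^\theta$, non-decreasing in the integer $\theta$, with $b_v^{-\Theta}\le0$ and $b_v^{\Theta}\ge d(v)$ for some $\Theta\le(n+m)^{O(1)}$. Define
$$\Phi_\theta(\Lambda)=\sum_v\bigl(d^+_\Lambda(v)-b^\theta_v\bigr)^+ .$$
An orientation is *canonical* if it minimizes every $\Phi_\theta$.

For MPDCO take $b^j_v=b_v+j$ and $b^{-j-1}_v=a_v-j$ for $j\ge0$. Since the outdegrees sum to $m$, the sum $\sum_v(c_v-j)^+$ differs from $\Phi_j+\Phi_{-j-1}$ by a constant. A canonical orientation therefore minimizes all these sums.

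Every convex $g$ as above is a non-negative combination of the functions $(x-j)^+$, so the orientation is optimal for $g$. Its violation vector is also weakly submajorized by every other violation vector. This gives optimality for all symmetric, convex, non-decreasing $p$ [18]. It thus suffices to find a canonical orientation.

Start from any orientation. A subproblem $(X,\alpha,\beta)$ satisfies $b^\alpha\le d^+\le b^\beta$ on $X$, and the first one is $(V,-\Theta,\Theta)$. If $\beta=\alpha+1$, it is *terminal*. Otherwise, if $X\neq\emptyset$, we *split* it at $\theta=\lfloor(\alpha+\beta)/2\rfloor$:

1. In the current digraph induced on $X$, find a maximum flow with supplies $(d^+-b^\theta)^+$ and demands $(b^\theta-d^+)^+$. Reverse the arcs it uses.
2. Let $S$ be the set reachable within $X$ from the vertices that still have $d^+>b^\theta$.
3. Continue with $(S,\theta,\beta)$ and $(X\setminus S,\alpha,\theta)$.

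Let $e(S)$ be the number of edges inside $S$.

**[Lemma 1]** The procedure returns a canonical orientation, and $\min_\Lambda\Phi_\theta=\max_S\{e(S)-b^\theta(S)\}$. No split increases any $\Phi_{\theta'}$. A split at $\theta$ decreases $\Phi_\theta$ by the value of its flow.

*Proof.* By maximality, $S$ contains no vertex with $d^+<b^\theta$, so the new subproblems are valid. No arc goes from $S$ to $X\setminus S$, and this never changes.

At the end, fix $\theta$ and let $S$ be the union of the terminal sets with $\alpha\ge\theta$. No arc leaves $S$. Moreover, $d^+\ge b^\theta$ on $S$ and $d^+\le b^\theta$ elsewhere. Hence $\Phi_\theta=e(S)-b^\theta(S)$. For any set $S$, this expression is a lower bound for every orientation.

A unit of flow moves one unit of outdegree from a vertex above $b^\theta$ to a vertex below it. For $\theta'\le\theta$, the term of the first vertex in $\Phi_{\theta'}$ drops by one. For $\theta'\ge\theta$, the term of the second does not rise. This proves the last two claims. □

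The recursion has logarithmic depth. With (F1), a graph with $M$ adjacent pairs therefore takes $(M+n^{1.5})\log^{O(1)}(n+m)$ time after parallel edges are merged. This is $O(m)$ if $m/n^2$ exceeds a suitable power of $\log n$. **From now on, assume $m=\tilde O(n^2)$.**

### 2.3 A starting orientation

We store an orientation as the matrix $\mu(u,v)$ counting the arcs from $u$ to $v$. For $u<v$, number the edges joining them and regard the first $\mu(u,v)$ as leaving $u$. A pair, together with its edges, is *heavy* if it has at least $Q$ edges, and *light* otherwise. There are $\tilde O(n^2/Q)$ heavy pairs.

To draw a *sample*, cut the edge list into runs of length $Q$, padding the last with dummies, and pick one random member of each run. For $A\subseteq E$, let $\hat A$ be the number of picked edges in $A$. By Chernoff bounds, any fixed family of at most $n^n$ edge sets satisfies, w.h.p.,
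$$\tfrac12|A|-\zeta\le Q\hat A\le2|A|+\zeta,\qquad \bigl|Q\hat A-|A|\bigr|\le n^{1.6},\tag{1}$$
where $\zeta=O(Qn\log n)$.

**[Lemma 2]** In $O(m+n^2)$ time we can find an orientation with $\Phi_\theta\le\min\Phi_\theta+n^{1.8}$ for all $\theta$.

*Proof.* Let $\hat G$ consist of the heavy edges and $Q$ copies of each sampled light edge. Orient $\hat G$ canonically by Lemma 1 and (F1), in $\tilde O(n^2/Q)$ time. By (1) and Lemma 1, the minima of $\Phi_\theta$ for $G$ and $\hat G$ differ by at most $n^{1.6}$.

Keep the directions of the heavy edges, and let $t$ be the outdegree vector of the rest of $\hat G$. It suffices to orient the $m'$ light edges of $G$ with outdegrees within $\ell_1$-distance $n^{1.76}$ of $t$.

For the analysis, fix a canonical orientation $\Lambda^*$ of the light edges for the chain $(t_v+\theta)_v$. Let $d^*$ be its outdegree vector and $x^*=d^*-t$. We have $t(S)\ge e_{\rm light}(S)-n^{1.6}$ for all $S$, and $|t(V)-m'|\le n^{1.6}$. Lemma 1 then gives $\|x^*\|_1\le3n^{1.6}$. Also $x^*_u\le x^*_v+1$ on every arc $(u,v)$ of $\Lambda^*$, since otherwise reversing it would decrease some $\Phi_\theta$.

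We use a greedy rule in the style of Blackwell approachability [6, 2]. Process the light edges in random order. Let $s_i$ and $o_i$ be the unit vectors of the tail of edge $i$ in our orientation and in $\Lambda^*$. As the tail of edge $i+1$, choose the endpoint with the smaller entry in
$$z_i=\sum_{j\le i}s_j-\frac{i}{m'}\,t .$$
This takes constant time per edge.

Put $\xi_i=\sum_{j\le i}o_j-\frac i{m'}d^*$. Light degrees are below $Qn$, so Hoeffding's bound for sampling without replacement gives $\|\xi_i\|_\infty\le n^{1/2+o(1)}$ for all $i$, w.h.p. The vector $E_i=\sum_{j\le i}(s_j-o_j)$ equals $z_i-\frac i{m'}x^*-\xi_i$. Therefore
$$\langle E_i,\,s_{i+1}-o_{i+1}\rangle\le0+1+2\|\xi_i\|_\infty .$$
So $\|E_i\|_2^2$ grows by at most $n^{1/2+o(1)}$ per edge. Thus $\|E_{m'}\|_1\le\sqrt n\,\|E_{m'}\|_2\le n^{1.75+o(1)}$, as required. □

### 2.4 The whole algorithm

Sections 3–5 prove the following lemma.

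**[Lemma 3]** Any sequence of $\tilde O(\sqrt Q)$ splits, each with flow value at most $n^{1.8}$, can be performed in $O(m+n^2)$ total time.

*Proof of Theorem 1.* Start from the orientation of Lemma 2. By Lemma 1, every split has flow value at most $n^{1.8}$.

First perform the splits with $|X|>n/\sqrt Q$. There are $\tilde O(\sqrt Q)$ of them, so Lemma 3 applies. Perform each remaining split by (F1), in $\tilde O(|X|^2)$ time. These take $\tilde O(n^2/\sqrt Q)=o(n^2)$ time in total.

Finally, check the degree bounds of the terminal subproblems, and check that no arc goes to a terminal set with smaller $\alpha$. This takes $O(n^2)$ time and certifies optimality, by the proof of Lemma 1. Restart if the check fails or the run exceeds a large constant times $m+n^2$ steps. Each run succeeds with probability at least $1/2$. □

## 3. Finding arcs without rereading the matrix

In this section $\ell$ is a power of two with $n^{0.05}\le\ell\le n$, and $k=\ell/T^4$. A *rectangle* is the product of an arbitrary set of rows and an arbitrary set of columns.

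### 3.1 Listing unread positions

**[Lemma 4]** Put $Z=T^{10}$. In a matrix with at most $2\ell$ rows and $\ell$ columns, let at most $Z$ rectangles $U_j\times C_j$ be given. Let $U\times C$ be a rectangle with $|C|=k$, having $\nu$ positions outside all of them. Then a subset of $U\times C$ containing these positions can be listed in $O(\nu+\ell^2/Z)$ time. All calls share a single $\tilde O(n)$ time preprocessing.

*Proof.* Choose $\log Z$ independent, uniformly random sets $J_i$ of rectangle indices. Over $\mathbb F_2$, define
$$P(u,v)=\prod_i\Bigl(1+\sum_{j\in J_i}[u\in U_j][v\in C_j]\Bigr)\qquad(u\in U,\ v\in C).$$
An uncovered position has $P=1$. A covered position has $P=1$ with probability $1/Z$. So the expected number of ones is at most $\nu+2\ell^2/Z$, and it suffices to list a small superset of them. Expanding the product writes $P=P_1P_2$ with inner dimension $r=(Z+1)^{\log Z}=n^{o(1)}$. The factors take $\ell n^{o(1)}$ time to build.

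We recover many ones from each entry of a compressed product. Let $q=\Theta(\sqrt{\log n})$ be a power of two. In the preprocessing, tabulate arithmetic in a field $\mathbb F$ of characteristic two and size $\Theta(\sqrt n)$. Choose random $\chi_1,\dots,\chi_{qZ}\in\mathbb F^c$ for a large constant $c$. Store each index set of size at most $q$ in a constant-time dictionary, keyed by the sum of its $\chi_i$. There are $n^{o(1)}$ such sets.

For any fixed index set, looking up its sum w.h.p. returns that set if its size is at most $q$, and nothing otherwise. Until the first error, the sets looked up do not depend on the $\chi_i$. Hence w.h.p. no lookup of the whole run errs.

Permute $C$ randomly and make all rows of $U$ active. For $b=qZ,qZ/2,\dots,q$, do the following.

1. Cut $C$ into cells of $b$ columns.
2. For each active row $u$ and cell $(v_1,\dots,v_b)$, compute $\sum_i\chi_iP(u,v_i)$ and look it up.
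3. If at most a $1/Z$ fraction of a row's cells fail to decode, output its decoded ones and all positions of its failed cells. Deactivate that row.

At $b=q$ every cell decodes, so all rows finish.

For step 2, combine the columns of $P_2$ within each cell, and multiply by the active rows of $P_1$. Apply (F2) to tiles of side $r^{10}$. Since $\log r=(\log\log n)^{O(1)}$, this costs $(k/b)(\log\log n)^{O(1)}=O(qk/b)$ per active row. Combining and padding add $\ell n^{o(1)}$ in total.

Let row $u$ have $\nu_u$ ones. If $b\nu_u\le qk/6$, a cell has more than $q$ ones with probability at most $\binom bq(\nu_u/k)^q\le2^{-q}$. The row survives the first such width with probability at most $Z2^{-q}\le1/Z$.

The costs grow geometrically as $b$ decreases. Up to that width they total $O(\nu_u+k/Z)$, and over all widths they total $O(k)$. If there is no such width, then $k<6\nu_u$. The output for the row has size at most $\nu_u+k/Z$. Summing over the rows proves the lemma. □

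### 3.2 Neighbor queries

Consider an $\ell\times\ell$ Boolean matrix $A$ whose columns have integer *levels*. We support four operations:

- *raise* increases one level by one;
- *reset* assigns all levels anew;
- *flip* changes one entry of $A$;
- *list*$(u,j)$ returns the columns $v$ of level at most $j$ with $A_{uv}=1$. It may be called only if there are at most $k$ of them.

**[Lemma 5]** Any online sequence of at most $T\ell$ raises and lists, $T$ resets, and $\ell k$ flips takes $O(\ell^2)$ total time.

*Proof.* Represent each row by a frozen copy and a list of later flips. After $k$ flips in a row, make a new copy and treat it as a new row. There are at most $2\ell$ copies in all.

An *epoch* begins at the start, at every reset, and after every $k$ raises. There are $O(T^5)$ epochs. When one begins, sort the columns by level and cut them into $T^4$ groups of size $k$.

For each current copy $u$, sample $\tilde O(T^8)$ columns. This estimates, for every $j$, the number of its ones at levels at most $j$, within $\pm k$. Let $j_u$ be the largest integer whose estimate is at most $5k$, or $\infty$ if all estimates are that small. The copy has at most $6k$ ones at levels at most $j_u$. If $j_u<\infty$, it has more than $4k$ ones at levels at most $j_u+1$.

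For each group $C$ in turn, let $U$ consist of the copies for which all of $C$ has level at most $j_u$. Apply Lemma 4 to $U\times C$ and all rectangles treated earlier, in any epoch. Read the listed positions, and add the ones of copy $u$ to a duplicate-free list $L_u$.

There are $O(T^9)$ rectangles, and each position is uncovered at most once. The total cost is therefore $O(\ell^2)$. For a copy made within an epoch, obtain $j_u$ and $L_u$ by reading it in full, using the levels at the start of that epoch.

Consider a call list$(u,j)$. At the start of the epoch the copy had at most $3k$ ones at levels at most $j$: at most $k$ answers, $k$ raised columns and $k$ flips. Thus $j\le j_u$. Every answer lies in $L_u$, in the flip list, or in the first group not treated for $u$ in this epoch. We scan these in $O(|L_u|+k)$ time.

It remains to prove $|L_u|=O(\ell/T)$. If $j_u$ is ever infinite, the copy has at most $6k$ ones. Otherwise consider a period between resets, and let $J$ be the largest value of $j_u$ in it. Levels only rise, so each distinct value of $j_u$ accounts for at most $6k$ columns.

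Take a column collected when $j_u<J-T^2$. In an epoch with $j_u=J$, it is either among the $6k$ ones of level at most $J$, or it has been raised more than $T^2$ times in this period. Summing over the periods gives
$$|L_u|\le(T+1)(T^2+2)\,6k+T\ell/T^2=O(\ell/T).\qquad\square$$

To *probe* $(u,j)$, test $\tilde O(T^4)$ random columns and return the first that qualifies. It is uniform among the qualifying columns. If none is found, then w.h.p. at most $k$ qualify, and we call list$(u,j)$.

We keep two instances of Lemma 5 with $\ell=n$ for the whole of Lemma 3, called the *global structures*. One holds the adjacency matrix of the current digraph and the other that of its light arcs. Columns outside the vertex set under consideration get a level larger than any queried. Below, $D$ is either of these two digraphs. The time spent inside the global structures is excluded from Lemmas 6–9 and counted at the end of Section 5.

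**[Lemma 6]** Given an ordered partition of $X\subseteq V$, we can estimate, for every $u\in X$, the number of arcs of $D$ from $u$ to earlier parts. Each estimate lies between that number and twice that number. This takes $n^{1+o(1)}$ time, one reset and at most $n$ lists.

*Proof.* Use the part indices as levels, and let $k=n/T^4$. Test $\tilde O(1+d(u)/k)$ random edges at $u$. By Chernoff bounds, we either get the required estimate or learn that the number is at most $k$. In the second case, call list and add up the multiplicities. □

## 4. Faster weighted push–relabel

A *hierarchy* for $D[Y]$ consists of:

- a linear order of $Y$;
- partitions $\mathcal C_1,\dots,\mathcal C_L$ of $Y$ into intervals, called *classes*, where $L=O(\log n)$;
- non-negative integer vectors $\eta_1,\dots,\eta_L,\eta_\top$ on $Y$.

We require that each backward arc can be assigned either to $\top$ or to a *tier* $i$ in which its ends share a class. For each $i\in\{1,\dots,L,\top\}$, at most $\eta_i(u)$ arcs with tail $u$ may be assigned to $i$. The assignment is not stored.

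For $X\subseteq Y$, the network $\mathcal N[X]$ gives capacity $K$ to each arc of $D[X]$. For each tier $i$ and class $C\in\mathcal C_i$, it also has a new *center*. This center is joined to each $u\in C\cap X$ by an undirected *star edge* of capacity $\eta_i(u)$. Let $\delta_X(S)$ count the arcs of $D$ from $S$ to $X\setminus S$, and put $\gamma=8(\log n+4)$.

**[Lemma 7]** Let supplies and demands on $X$ and a positive integer $F\ge\eta_\top(X)$ be given. Suppose that $F\le n^{1.05}$, or that $D$ is light and $F\le n^{1.92}$. In $\tilde O(n^2/Q^3)$ time we can find one of the following:

(a) an integral flow of value $F$ in $\mathcal N[X]$;

(b) a set $S\subseteq X$ with $s^+(X\setminus S)<F$, $s^-(S)<F$ and $K\delta_X(S)\le\gamma F$.

The global structure receives $O(Q^6n)$ raises and lists, $O(\log n)$ resets and at most $n^{1.97}$ flips.

The rest of this section is the proof.

### 4.1 The procedure

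If $F>n^{1.05}$, let $\ell_0$ be the largest power of two not exceeding $\sqrt F$. We call this the *large case*.

Otherwise we are in the *small case*, and $\ell_0$ is the largest power of two not exceeding $n^{0.1}$. Here we first multiply all multiplicities, all $\eta_i$, the supplies, the demands and $F$ by $\lfloor n^{1.05}/F\rfloor$. Then $F\ge n^{1.05}/2$. Outcome (b) is unaffected by this scaling. In outcome (a), applying (F1) to the support of the flow gives an integral flow of the unscaled instance.

Extend the order to $V$, putting $V\setminus Y$ last. The *blocks* are $V$ and the dyadic intervals with sizes from $\ell_0$ to $n/Q^3$. Those of size $\ell_0$ are *base blocks*. Block $I$ has weight $w_I=|I|/\ell_0$. A pair of vertices has the weight $w(u,v)$ of the smallest block containing it, and star edges have weight 1. Put
$$h=Q^6n/\ell_0,\qquad\text{so that}\qquad(n+F)h\le n^{1.96+o(1)} .$$

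All vertices and centers have labels $y$, initially zero. Write $r$ for residual capacity. An arc $(u,v)$ of weight $w$ is *admissible* if $r(u,v)>0$ and $\lfloor y(v)/w\rfloor<\lfloor y(u)/w\rfloor$.

**The basic rule.** Grow a path from a vertex with unused supply and label below $h$. Let $u$ be its last vertex.

1. If $u$ has unused demand, send one unit along the path and start a new path.
2. Otherwise, if an admissible arc leaves $u$, append it.
3. Otherwise, increase $y(u)$ by one and remove $u$ from the path.

Stop when $F$ units have been sent, or when all vertices with unused supply have label $h$. Vertices with unused demand keep label zero. We need two properties at termination.

- **(I1)** If $r(u,v)>0$, then $y(u)\le y(v)+w(u,v)$.
- **(I2)** The pairs $(u,v)$ inside base blocks with $y(u)>y(v)$ have total residual capacity at most $Fh$.

The rule preserves (I1). Indeed, a vertex is relabeled only when it has no admissible arc, and a new residual arc points to a higher label. In the large case, residual capacities between vertices are at most $KQ$, and $KQ\,n\ell_0\le Fh$. So (I2) holds there too.

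**The small case.** Here we modify the rule to secure (I2). Divide the run into *phases* of $\lceil n^{0.7}\rceil$ augmentations, and put $\omega=n^{0.81}$. An arc inside a base block is *big* if its residual capacity at the start of the phase is at least $\omega$. A big arc $(u,v)$ becomes *wide* as soon as $y(u)\le y(v)$, and stays wide for the phase.

Let $\Gamma(u)$ be the set of vertices of label $y(u)$ that $u$ reaches by wide arcs and that do not reach $u$ by wide arcs. From the last vertex $u$ of the path, move repeatedly to a member of the current $\Gamma$ until that set is empty. Let $C$ be the strong component of wide arcs at which we arrive. For a center $u$, take $C=\{u\}$.

- If some $v\in C$ has unused demand or an admissible arc, append a *jump* from $u$ to $v$, unless $v=u$. Then apply step 1 or 2 at $v$.
- Otherwise, increase all labels in $C$ by one, and remove $u$ from the path if $u\in C$.

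Wide arcs keep $y(\text{tail})\le y(\text{head})$, since no wide arc leaves $C$ to a vertex of the same label. Relabeling $C$ preserves (I1) as before.

An augmentation treats a jump as a push on the pair $(u,v)$, even if $r(u,v)$ becomes negative. When $v$ first becomes reachable from $u$ by wide arcs, fix a simple wide path $P_{uv}$. At the end of each phase, including the last, repay each negative $r(u,v)$ by moving the surplus flow from $(u,v)$ onto $P_{uv}$.

An augmenting path makes at most $\ell_0$ jumps in one base block. So a residual capacity changes by at most $3\ell_0\lceil n^{0.7}\rceil<\omega$ in a phase, repayments included. Big arcs therefore stay positive, and the flow is feasible after repayment.

Jumps join equal labels, so they preserve (I1). If $r(u,v)<0$, then $r(v,u)>0$ and hence $y(v)\le y(u)+1$. All labels on $P_{uv}$ then differ by at most one, so repayment preserves (I1) as well.

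We claim that at the end of each phase, every pair $(u,v)$ in a base block with $y(u)>y(v)$ has $r(u,v)<2\omega$. This is clear if the arc was not big. If it was big, it never became wide, so $y(u)>y(v)$ throughout the phase. Then no push or jump used $(v,u)$. No repayment used $(v,u)$ either, because all labels on a repayment path were equal at the time of its jump. So $r(u,v)$ did not grow, and the claim follows by induction. Since $2\omega n\ell_0\le Fh$, we obtain (I2).

### 4.2 Running time

Labels strictly decrease along the admissible arcs of a path, so a path has at most $h$ of them. Each extension is either undone after a relabeling or used in an augmentation. There are thus $\tilde O((n+F)h)$ steps.

Give each block $I$ a structure of Lemma 5 for its positive residual arcs, with levels $\lfloor y/w_I\rfloor$. For $I=V$, use the global structure and undo its flips at the end. Net flows are kept in a reusable matrix, which is cleared in the same way.

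To find an admissible arc at $u$, probe each block containing $u$ for a column of lower level than $u$. Every answer is admissible, and every admissible pair is an answer in its smallest block. Once a probe returns a list, use that list until the level of $u$ in this block rises, discarding stale entries. No new answers arise meanwhile, except through repayments. Those affect only pairs inside base blocks, whose lists we refresh after each phase. Star edges are scanned once per label of their tail.

In the small case, each base block has a second structure, whose matrix records one-way reachability by wide arcs. A probe at level $y(u)$ gives a uniform member of $\Gamma(u)$ or lists $\Gamma(u)$.

- One-way reachability is a strict partial order, so $\sum_{v\in\Gamma(u)}|\Gamma(v)|\le\binom{|\Gamma(u)|}2$. A uniform choice therefore at least halves the expected size of $\Gamma$.
- A list is sorted topologically and kept until $u$ is relabeled. Its last entry of unchanged label has empty $\Gamma$.

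So we reach $C$ after $O(\log n)$ probes in expectation. A pointer passes through the vertices of $C$ once per label.

A big arc that is not wide becomes wide exactly when its head is next relabeled, by (I1). At that moment, and at the start of each phase, recompute the components, paths, structures, lists and pointers of its base block in $O(\ell_0^3)$ time. There are $O(n^{0.35})$ phases, each with $O(n\ell_0)$ such events. This costs $O(n^{1.75})$ in total.

Apart from the structures and the lists they return, the time and the number of flips are thus at most $n^{1.96+o(1)}$. A block of size $\ell$ receives $O(\ell h/w_I)=O(Q^6n)$ raises and lists outside recomputations. For $I\ne V$, restart its structure whenever a limit in Lemma 5 is reached. All blocks of one size $\ell\le n/Q^3$ then cost
$$O\bigl(n\ell+Q^6n^2/T+T^4n^{1.97}\bigr)=O(n^2/Q^3).$$

### 4.3 Extracting a cut

Suppose that fewer than $F$ units were sent, and let $f\ge0$ be the net flow. Then $\sum f(u,v)(y(u)-y(v))\le Fh$.

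An admissible arc of weight $w$ passes a multiple of $w$. So the admissible arcs of one augmenting path have total weight at most $h\log n$. By (I1) and (I2), applied to the reverses of arcs carrying flow,
$$\sum f(u,v)\,(y(v)-y(u))^+\le Fh(\log n+1).$$
Consequently $\sum f(u,v)(y(u)-y(v))^+\le Fh(\log n+2)$.

Let $\hat w=0$ inside base blocks and $\hat w=w$ elsewhere. Put $\varepsilon_{uv}=(y(u)-y(v)-\hat w(u,v))^+$. The capacity of a pair is at most $f+r$, and $\sum r(u,v)\varepsilon_{uv}\le Fh$ by (I1) and (I2). Hence, summing over the arcs of $D[X]$ with multiplicity,
$$K\sum\varepsilon_{uv}\le Fh(\log n+3).\tag{2}$$

Give each boundary between consecutive base blocks the weight of the smallest block containing both. Let $\pi(v)$ be the total weight of the boundaries before $v$. Then
$$0\le\pi\le\Pi:=2Q^3n/\ell_0,\qquad|\pi(u)-\pi(v)|\ge\hat w(u,v).$$
Put $y'=y+\pi$. For integers $\Pi\le\theta<h$, let $S_\theta=\{v\in X:y'(v)>\theta\}$. This set contains all unused supply and no unused demand, so it meets the first two conditions of (b).

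An arc that is forward, or lies inside a base block, leaves at most $\varepsilon_{uv}$ of the sets $S_\theta$. Any other arc is backward. If it is assigned to $\top$, it leaves at most $\varepsilon_{uv}+2\Pi$ sets, and there are at most $F$ such arcs.

Now let the arc $(u,v)$ be assigned to tier $i$, within class $C$. Put $\Pi_C=\max_C\pi-\min_C\pi$, which is at least one. Apart from the thresholds in $[y'(u)-2\Pi_C,\,y'(u))$, the arc leaves at most $\varepsilon_{uv}$ sets. There are two cases.

- *The star edge of $u$ is saturated in one direction.* Each augmenting path visits the center at most once. So such vertices have total $\eta_i$ at most $2F$, and this case covers at most $2F$ arcs of $C$.
- *The star edge is not saturated.* Then $y(u)$ is within one of the label of the center, by (I1). For all such $u\in C$ together, the exceptional intervals cover at most $3\Pi_C+2\le5\Pi_C$ thresholds. We discard these thresholds.

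In each tier $\sum_C\Pi_C\le\Pi$, so at least $h-(5L+1)\Pi\ge h/2$ thresholds remain. Summing over them and using (2) and $K\Pi=2h/Q$, we get
$$\sum_\theta K\delta_X(S_\theta)\le Fh(\log n+3)+(4L+2)KF\Pi\le Fh(\log n+4).$$
A random remaining threshold has $K\delta_X(S_\theta)\le\gamma F/2$ with probability at least $1/2$. Undo the flow, try $O(\log n)$ random thresholds, and keep the one with the smallest estimate from Lemma 6. This gives (b) and proves Lemma 7. □

## 5. Maximum flows

### 5.1 Building the hierarchy

For a set $R$ of ordered pairs in $Y$, let $\delta_R(S)$ count the arcs of $D$ that leave $S$ on pairs of $R$. Define
$$\sigma_i(S)=\sum_{C\in\mathcal C_i}\min\{\eta_i(C\cap S),\,\eta_i(C\setminus S)\}.$$
At most $\sigma_i(S)$ units of flow can pass from $S$ to $Y\setminus S$ through centers of tier $i$. Refining the classes cannot increase $\sigma_i$.

**[Lemma 8]** In $\tilde O(n^2/Q)$ time, with $\tilde O(Q)$ calls to Lemmas 6 and 7, we can find a hierarchy for $D[Y]$ with $\eta_\top=0$, and a set $R$ of $\tilde O(n^2/Q)$ pairs, such that
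$$\sum_i\sigma_i(S)\le K\delta_R(S)\qquad\text{for all }S\subseteq Y.\tag{3}$$

*Proof.* Start with any order, no tiers, and $\eta_\top(v)=d(v)$. We show how to add a tier while halving $H=\eta_\top(Y)$. Place $t(v)$ tokens at each vertex $v$, and choose a *test network*, as follows.

- If $H>n^{1.01}$, put $t(v)=2\lceil\eta_\top(v)/Q\rceil$, so that $t(Y)\le3H/Q$. The test network on $X$ consists of the arcs of $D[X]$ in a fresh sample, with unit capacities. One sample serves the whole tier.
- If $H\le n^{1.01}$, put $t(v)=K\eta_\top(v)$. The test network on $X$ is $\mathcal N[X]$.

In both cases $t(Y)=\tilde O(n^2/Q)$. We solve flow problems in the test network by Lemma 7 if $H\le n^{1.01}$ and $|X|>n/Q$, and exactly by (F1) otherwise. Every pair used by a returned flow is added to $R$.

Let $\rho=O(\log^3n)$ be enough rounds for (F3), repeated, to succeed w.h.p. Let $\tau=O(\rho^2\log n)$ be the walk length in (F4). Put $\phi=1/(256\gamma\log n)$ and $\epsilon=1/(10^4\tau\rho)$.

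*Partitioning.* Begin with $X=Y$. For a part $X$ with tokens, play (F3) on its tokens. In each round, match the first half to the second, and also the second to the first, as in the directed game of [17].

To build one matching, suppose that $u>\epsilon t(X)$ tokens on each side are unmatched. Use them as unit supplies and demands, and ask for a flow of value $F=\lceil\phi u\rceil$. If a flow is returned, match the ends of its paths. Once $u\le\epsilon t(X)$, complete the matching by arbitrary *fake* arcs. A game uses $\tilde O(1)$ flows. Whenever Lemma 7 is used, $\phi u\ge\phi\epsilon K\eta_\top(X)\ge\eta_\top(X)\ge1$ and $F\le n^{1.05}$, so its hypotheses hold.

If a cut $S$ is returned instead, both sides hold at least $u/2$ tokens. The test capacity of the arcs from $S$ to $X\setminus S$ is at most $2\gamma\phi u$. Replace $X$ by $X\setminus S$ followed by $S$, and start new games on both.

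The recursion has depth $O(\epsilon^{-1}\log n)$, and the parts at one depth are disjoint. This gives the stated time and number of calls. Charge each cut to the tokens on its side with fewer tokens. In the final ordered partition, arcs to earlier parts then have test capacity at most
$$4\gamma\phi\,t(Y)\log t(Y)\le t(Y)/32 .$$

*Expansion.* In a final part $X$, the matchings form a $\rho$-regular digraph on the tokens. It is Eulerian, so by (F3) both it and its reverse satisfy (F4).

Call a token *bad* if the $\tau$-step lazy walk from it, in the digraph or in the reverse, uses a fake arc with probability above $1/10$. Dynamic programming computes these probabilities, with negligible rounding error, in $\tilde O(t(X))$ time. The walks from all tokens together use each arc at most $\tau$ times in expectation. There are at most $2\rho\epsilon t(X)$ fake arcs, and hence at most $40\tau\rho\epsilon t(X)$ bad tokens. Let $B$ be the set of vertices more than half of whose tokens are bad. Then $t(B)\le t(Y)/32$.

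Let $S\subseteq X$ hold at most half of the tokens. From a good token in $S$, the walk ends outside $S$ without using a fake arc with probability at least $1/4$. So at least $t(S\setminus B)/(8\tau)$ genuine matching arcs leave $S$. If $S$ holds more than half, apply this argument to reverse walks from $X\setminus S$.

Each genuine matching arc is a path of one of $\tilde O(1)$ flows. Thus, for some $\kappa=\tilde O(1)$, one of these flows has at least
$$\kappa^{-1}\min\{t(S\setminus B),\,t(X\setminus(S\cup B))\}\tag{4}$$
paths from $S$ to $X\setminus S$.

*The new tier.* Sort the vertices by part, keeping the old order within each part. Intersect the old classes with the parts; they remain intervals. The new tier has the parts as classes. Its vector equals $\eta_\top$ outside $B$ and is zero on $B$.

The new $\eta_\top(v)$ is the estimate from Lemma 6, plus the old $\eta_\top(v)$ if $v\in B$. A backward arc either goes to an earlier part or was already backward, so this is again a hierarchy.

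If $H\le n^{1.01}$, the new total is at most $3H/32$. Otherwise, apply (1) to the backward arc sets of all ordered partitions. At most $2Qt(Y)/32+2\zeta\le7H/32$ arcs go to earlier parts, and $\eta_\top(B)\le Qt(B)/2\le2H/32$. The new total is at most $H/2$. After $O(\log n)$ tiers it is zero.

Finally we show $\sigma_i\le\kappa Q\delta_R$ by induction, summing (4) over the parts. For a tier built from a sample this is immediate. For any other tier we get
$$K\sigma_i(S)\le\kappa\Bigl(K\delta_R(S)+\sum_{j<i}\sigma_j(S)\Bigr)\le2\kappa K\delta_R(S),$$
because $L\kappa Q\le K$. Summing over $i$ and using $L\kappa Q\le K$ again gives (3). □

### 5.2 Exact flows

**[Lemma 9]** Let a flow instance on $D[Y]$ have maximum value at most $n^{1.8}$, or at most $n^{1.91}$ if $D$ is light. A maximum flow can be found and reversed in $\tilde O(n^2/Q)$ time. This uses $\tilde O(Q)$ calls to Lemmas 6 and 7 and at most $n^{1.97}$ further flips.

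*Proof.* We work in rounds. Let $F^*\ge1$ be the value still to be sent. Each round finds a set $R$ of $\tilde O(n^2/Q)$ pairs that carries a flow of value $\Omega(F^*/\log n)$. By (F1) we find an acyclic maximum flow on $R$, reverse it, and update the supplies and demands. This changes at most $2n\sqrt{F^*}$ pairs. After $O(\log^2n)$ rounds nothing remains to be sent.

To find $R$, apply Lemma 8. Multiply the supplies and demands by $K$, and call Lemma 7 for every permitted power of two $F$. Add the pairs used by the returned flows to $R$.

Outcome (b) implies $KF^*\le(\gamma+2)F$. So if $D$ is light, or if $F^*\le n^{1.01}$, some $F\ge KF^*/(2\gamma+4)$ gives outcome (a). By (3), every $S\subseteq Y$ then satisfies
$$F\le Ks^+(Y\setminus S)+Ks^-(S)+2K\delta_R(S).$$
Thus $R$ carries a flow of value at least $F/(2K)$. This completes the proof for light $D$.

For the full digraph, each round also takes the following step, which handles $F^*>n^{1.01}$. Keep the heavy arcs of $D[Y]$, and take $Q$ copies of each of its light arcs in a fresh sample. Find an acyclic maximum flow $\hat f$ in this network. By (1), its value lies between $F^*/2-\zeta$ and $2F^*+\zeta$.

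Let $z$ be the net outflow vector of the light part of $\hat f$. A light pair has capacity at most $Q^2$ here, so the observation in Section 2.1 gives $\|z\|_1\le n^{1.91}$. Use the light case to compute a maximum flow $f'$ on the light arcs, with supplies $\lfloor z^+/2\rfloor$ and demands $\lfloor(-z)^+/2\rfloor$. Then undo its reversals.

By (1), at least $(z(S)-\zeta)/2$ light arcs leave any $S$, and $z(Y)=0$. By the max-flow min-cut theorem, the net outflow of $f'$ is therefore within $\ell_1$-distance $O(\zeta)$ of $z/2$.

Add the support of $f'$ and the heavy pairs in $Y$ to $R$. The sum of $f'$ and half the heavy part of $\hat f$ respects the capacities on $R$. Its net outflow is within $O(\zeta)$ of that of $\hat f/2$. So every cut of the instance restricted to $R$ has value at least $F^*/4-O(\zeta)$. This is $\Omega(F^*)$ when $F^*>n^{1.01}$. □

*Proof of Lemma 3.* Prepare the multiplicity matrix, the edge arrays and the list of heavy pairs in $O(m+n^2)$ time. Perform step 1 of each split by Lemma 9.

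For step 2, run a depth-first search in the global structure, with level 0 for unvisited vertices and level 1 for visited ones. Probe from each vertex until a list is returned, and then finish that list. This takes $n^{1+o(1)}$ time, one reset and at most $2n$ raises and lists.

Outside the global structures, the splits take $\tilde O(n^2/\sqrt Q)=o(n^2)$ time. They make $\tilde O(Q^{3/2})\le Q^2$ calls to Lemmas 6 and 7. Each global structure therefore receives

- $O(Q^8n)\le Tn$ raises and lists,
- $\tilde O(Q^2)\le T$ resets, and
- $n^{1.97+o(1)}\le n^2/T^4$ flips.

By Lemma 5, both structures take $O(n^2)$ time. This proves Lemma 3 and completes the proof of Theorem 1. □

## 6. Concluding remarks

We have shown that, on a word RAM with polynomially bounded degree bounds, MPDCO with a convex penalty can be solved in linear expected time on multigraphs with $\Omega(n^2)$ edges.

Three questions remain. The first is whether linear time is possible for sparser graphs; our data structure pays for the zeros of the adjacency matrix as well as its ones. The second is whether randomization can be avoided. The third concerns multiplicities given in binary: our sampling uses $m=\tilde O(n^2)$, so the proof does not give $O(n^2)$ time for arbitrary multiplicities.

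## References

[1] A. Abboud, R. Williams, and H. Yu. More applications of the polynomial method to algorithm design. In *SODA*, 2015.

[2] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

[3] Y. Asahiro, J. Jansson, E. Miyano, and H. Ono. Minimizing penalty on upper and lower degree constrained graph orientation. Technical Report of IEICE. See also *CATS*, pages 139–146, 2012.

[4] A. Bernstein, J. Blikstad, J. Li, T. Saranurak, and T.-W. Tu. Combinatorial maximum flow via weighted push-relabel on shortcut graphs. arXiv:2510.17182, 2025.

[5] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *FOCS*, 2024.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8, 1956.

[7] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *STOC*, 2021.

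[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[9] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.*, 11(3):467–471, 1982.

[10] A. Frank and K. Murota. Discrete decreasing minimization, Part I: Base-polyhedra with applications in network optimization. arXiv:1808.07600, 2018.

[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5(2):186–196, 1980.

[12] A. V. Goldberg and S. Rao. Beyond the flow decomposition barrier. *J. ACM*, 45(5):783–797, 1998.

[13] D. R. Karger and M. S. Levine. Fast augmenting paths by random sampling from residual graphs. *SIAM J. Comput.*, 44(2):320–339, 2015.

[14] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 56(4), 2009.

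[15] K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. In *SODA*, 2017.

[16] J. Li, S. Rao, and D. Wang. Congestion-approximators from the bottom up. In *SODA*, 2025.

[17] A. Louis. Cut-matching games on directed graphs. arXiv:1010.1047, 2010.

[18] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[19] M. Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. In *FOCS*, 1989.

[20] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3):362–391, 1983.

[21] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[22] R. Williams. Faster all-pairs shortest paths via circuit complexity. *SIAM J. Comput.*, 47(5):1965–1985, 2018.
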